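# On the cost of computing optimal monotone mean–variance portfolios in lognormal markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý et al. (2012) reduce monotone mean–variance portfolio choice to the maximization of truncated quadratic utility. We determine how cheaply either problem can be solved, to any fixed non-trivial accuracy, in one-period lognormal markets with bounded log-means, log-variances and optimal value. Let $\kappa$ be the reciprocal of the smallest eigenvalue of the covariance matrix of log returns. For every $\varepsilon>0$, a randomized algorithm runs in time $\kappa^{1/2+\varepsilon}$ times a polynomial in the input length. No polynomial-time algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the exponent $1/2$ cannot be lowered unless the randomized Strong Exponential Time Hypothesis fails. For truncated HARA utility with rational parameter $\gamma<0$, and for the associated divergence preferences, the same holds with exponent $(1-\gamma)/4$.

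*Keywords:* Optimal portfolio; Monotone mean–variance preferences; Truncated quadratic utility; Lognormal returns; Computational complexity

## 1. Introduction

Mean–variance preferences can rank a payoff below another that it dominates. The monotone mean–variance preferences of Maccheroni et al. (2009) remove this defect, but their optimal portfolios have no general closed form. Černý et al. (2012) showed that these portfolios are rescalings of those selected by the truncated quadratic utility of Černý (2003), so that one smooth concave maximization suffices. We ask how much further the computation can be simplified.

Consider the model that Černý et al. (2012) use for their numerical example. After discounting, the excess returns are

$$X_i=e^{Z_i}-1,\qquad Z\sim N(\mu,\Sigma),\qquad i=1,\dots,n. \tag{1.1}$$

With $m_i=e^{\mu_i+\Sigma_{ii}/2}$, the classical mean–variance portfolio is $\operatorname{Cov}(X)^{-1}E(X)$, where

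$$E(X_i)=m_i-1,\qquad \operatorname{Cov}(X_i,X_j)=m_im_j(e^{\Sigma_{ij}}-1). \tag{1.2}$$

It can be computed in polynomial time. The quantity $\kappa=1/\lambda_{\min}(\Sigma)$ affects only the number of digits to be carried, and so enters through $\log\kappa$.

The monotone investor minimizes $E(((1-\alpha X)^+)^2)$ in place of $E((1-\alpha X)^2)$. The objective is still convex and the portfolio is still unconstrained, so one might expect a comparable cost. Theorem 1 shows otherwise. Under a standard complexity hypothesis, the worst-case cost is $\kappa^{1/2}$, up to polynomial factors in the input length and arbitrarily small changes of exponent. The lower bound holds in arbitrage-free markets with small volatilities and monotone Sharpe ratio at most $0.1$, say. It applies to any fixed accuracy better than the one guaranteed by staying out of the market.

The exponent arises as follows. A portfolio worth holding has outcomes of order one with probability bounded away from zero, while its positions may be of order $\kappa^{1/2}$. We show that its tail outcomes are essentially limited by the geometric mean of these two scales, $\kappa^{1/4}$. Under a quadratic penalty, loss events much rarer than $\kappa^{-1/2}$ can then be ignored, which gives the algorithm. Conversely, we build markets in which roughly $\kappa^{1/2}$ disjoint events of about this probability all matter, one for each truth assignment of a Boolean formula.

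Work since 2012 has extended the link between the two criteria to semimartingale markets (Černý, 2020), solved the dynamic problem for independent returns (Černý et al., 2025), and established the underlying hull formula in full generality (Černý et al., 2026). These results lead to an expected utility maximization and do not address its complexity. We know of no earlier hardness result for the model (1.1) with these preferences.

The closest hardness results concern other problems. Mean–variance choice becomes hard under cardinality constraints, which destroy convexity (Bienstock, 1996). Two-stage stochastic linear programs are #P-hard to solve to high accuracy (Dyer and Stougie, 2006; Hanasusanto et al., 2016), whereas sampling gives moderate accuracy when the variability of the objective is moderate (Shapiro and Nemirovski, 2005). Nearest in spirit is the NP-hardness of model-free bounds on multi-asset options, which Bertsimas and Popescu (2002) derive from moment problems.

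Our proofs borrow several ideas. Moment polytopes are a familiar source of hardness (Pitowsky, 1991; Bresler et al., 2014). Zheng et al. (2026) also pass from polynomials to exponential sums in a hardness proof. Applying the Remez inequality along lines to get dimension-free estimates follows Nazarov et al. (2003); see also Carbery and Wright (2001). We select the line by means of the drift of Föllmer (1985).

## 2. Main result

Fix a rational $\gamma<0$ and put $a=-\gamma$, $p=1+a$ and $q=p/a$. The truncated HARA utility and its divergence kernel are

$$f(x)=\frac ap\Big(1-\big((1-x/a)^+\big)^p\Big),\qquad \varphi(z)=\sup_x\{f(x)-xz\}=\frac ap(az^q-pz+1),\quad z\ge0.$$

For $W\in L^p$ define

$$F(W)=E f(W),\qquad \Phi(W)=\inf_{\zeta\in L^q_+,\ E\zeta=1}E\big(\zeta W+\varphi(\zeta)\big). \tag{2.1}$$

The choice $\gamma=-1$ gives truncated quadratic utility and monotone mean–variance preferences.

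A *market* is a model (1.1) with rational $\mu$ and rational positive definite $\Sigma$, where $|\mu_i|\le1$ and $\Sigma_{ii}\le1$. Write $L$ for the binary length of $(\mu,\Sigma)$. Then $1\le\kappa\le2^{\operatorname{poly}(L)}$. For $U\in\{F,\Phi\}$ let $\hat U=\max_\beta U(\beta X)$, and call $\beta$ *$\tau$-optimal* if $U(\beta X)\ge\hat U-\tau$. In terms of

$$\rho(\alpha)=\|(1-\alpha X)^+\|_p,\qquad \hat\rho=\min_{\alpha\in\mathbb R^n}\rho(\alpha),$$

the correspondence of Černý et al. (2012, Theorem 1) reads

$$\hat F=\frac ap(1-\hat\rho^{\,p}),\qquad \hat\Phi=\frac{a^2}{p}(\hat\rho^{\,-q}-1). \tag{2.2}$$

Their theorem assumes bounded returns, so Lemma 7 checks (2.2) in the present setting.

Fix $U\in\{F,\Phi\}$ and constants $0<\tau<B$, with $B<\sup f=a/p$ if $U=F$. An algorithm *solves the portfolio problem* if, on every market with $\hat U\le B$, it outputs a $\tau$-optimal portfolio in binary with probability at least $2/3$. The condition $\tau<B$ excludes only the case in which the zero portfolio is always a solution.

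The randomized Strong Exponential Time Hypothesis (SETH; cf. Impagliazzo and Paturi, 2001) asserts the following. There is no $c<1$ such that, for every $w$, satisfiability of formulas with $m$ variables and clauses of width $w$ can be decided with bounded error in time $O(2^{cm})$.

**Theorem 1.** *Fix $\gamma,U,B,\tau$ as above, and let $\varepsilon>0$.*

(i) *The portfolio problem can be solved in time $\kappa^{(1-\gamma)/4+\varepsilon}\operatorname{poly}(L)$.*

(ii) *It cannot be solved in time $\operatorname{poly}(L)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(iii) *It cannot be solved in time $\kappa^{(1-\gamma)/4-\varepsilon}\operatorname{poly}(L)$ unless randomized SETH fails.*

*Parts (ii) and (iii) remain true if all $|\mu_i|$ and $\Sigma_{ii}$ are required to lie below any fixed positive constant.*

For the cases $\gamma=-1,-2,-3$ tabulated by Černý et al. (2012), the exponents are $1/2$, $3/4$ and $1$. When $\gamma=-1$, the maximal monotone Sharpe ratio is $(2\hat\Phi)^{1/2}$, so $B=0.005$ gives the figure quoted in Section 1.

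From now on, $r\in(0,1)$ denotes the constant, determined by (2.2), for which

$$\hat U\le B\iff\hat\rho\ge r .$$

## 3. A family of hard markets

Fix a width $w\ge3$ and a rational $\theta\in(0,1)$, and let $m$ be large. Let $\mathcal S$ consist of the non-empty subsets of $\{1,\dots,m\}$ with at most $w$ elements. For $x\in\{-1,1\}^m$ write $x_S=\prod_{i\in S}x_i$, and set

$$\mathcal M=\operatorname{conv}\{(x_S)_{S\in\mathcal S}:x\in\{-1,1\}^m\}.$$

To each $u\in[-1,1]^{\mathcal S}$ we attach markets whose nearly optimal portfolios test whether $u\in\mathcal M$. Asymptotic notation in this construction refers to $m\to\infty$ and is uniform in $u$. Let $D$ be the least odd integer exceeding $\sqrt m$, and put

$$k=\Big\lceil\frac{(1+3\theta)m}{p\log_2m}\Big\rceil,\qquad \delta=2^{-\lceil(1+2\theta)m/p\rceil},\qquad \nu_0=2^{-\lceil2(1+4\theta)m/p\rceil}. \tag{3.1}$$

*Events.* Let $G=(G_0,\dots,G_m)$ be standard normal. Choose an integer $b$ with $P(1/b\le G_1\le b)\ge2^{-1-\theta}$. For a constant integer $T$ to be fixed later, define

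$$\Omega_0=\{|G_0|\le T\},\qquad \Omega_x=\{\sqrt k\le G_0\le\sqrt k+1,\ \ 1/b\le x_iG_i\le b\text{ for }1\le i\le m\}.$$

These events are disjoint for large $m$. Since $k=o(m)$,

$$P(\Omega_x)\ge2^{-(1+\theta)m-o(m)}. \tag{3.2}$$

Write $P_0,P_x$ and $E_0,E_x$ for the corresponding conditional probabilities and expectations.

*Payoffs.* Assets are indexed by the non-negative integer vectors $j=(j_0,\dots,j_m)$ such that $j_0\le2k$, $j_i\le2wD$ for $i\ge1$, and at most $w$ of $j_1,\dots,j_m$ are non-zero. There are $n=m^{O(1)}$ of them. Put $R_j=e^{j\cdot G/m}$, and note that $|j|/m=o(1)$.

*Prices.* Define a signed expectation and prices by

$$\tilde E_u=2^{-m}\sum_x\Big(1+\sum_{S\in\mathcal S}u_Sx_S\Big)E_x,\qquad \pi_j=(1-\delta)E_0R_j+\delta\tilde E_uR_j. \tag{3.3}$$

The function $x\mapsto E_xR_j$ depends on at most $w$ coordinates and is a product of one-dimensional Gaussian integrals. Hence $\pi_j$ can be computed to polynomially many digits in polynomial time. On each $\Omega_x$ we have $R_j\le e^{O(\sqrt m)}$, so

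$$E_0R_j=1+o(1),\qquad |\pi_j-E_0R_j|\le2^{-m/p}. \tag{3.4}$$

Choose $\tilde\pi_j$ so that $\ln\tilde\pi_j$ is a rational number with $O(m)$ digits lying within $\nu_0^3$ of $\ln\pi_j$.

*Returns.* With further independent standard normal variables $\xi_j$, let

$$X_j^\nu=R_je^{\nu\xi_j-\nu^2/2}/\tilde\pi_j-1. \tag{3.5}$$

The noise level $\nu$ runs over the *grid* $\nu_l=\nu_0(1+1/(nm))^l$, $l=0,1,\dots$, stopped at the first value that is at least $1/m$. This gives $m^{O(1)}$ markets, each of length $m^{O(1)}$. Their log-means and log-variances are $o(1)$, and $\kappa\le\nu^{-2}\le\nu_0^{-2}$.

**Proposition 2.** *Put $\omega=(B-\tau)/4$. For a suitable $T$ and all large $m$, the following statements hold.*

(i) *If $u\in\mathcal M$, then every market on the grid has $\hat U\le B$. In each of them, every $\tau$-optimal $\beta$ with $|\beta|_\infty\le\nu_0^{-2}$ satisfies $E_0(\beta X^\nu)\le\omega$.*

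(ii) *If $\operatorname{dist}(u,\mathcal M)\ge2^{-m^{1/3}}$, then there is a market on the grid with $\hat U\le B$ in which every $\tau$-optimal $\beta$ satisfies $|\beta|_\infty\le\nu_0^{-2}$ and $E_0(\beta X^\nu)\ge2\omega$.*

In case (i), the prices come from a probability measure of small divergence. In case (ii), the least noisy market is close to an arbitrage, and added noise gradually brings its value down to just below $B$.

## 4. The size of good portfolios in a general lognormal market

### 4.1. Exponential sums

The exponent in Theorem 1(i) comes from the first of two dimension-free estimates.

**Lemma 3.** *Let $G$ be a standard normal vector and let $W=\sum_ic_ie^{v_i\cdot G}$ be a finite sum, where $|v_i|\le1$, $\sum_i|c_i|\le A$ and $A\ge1$. Let $c,\varepsilon\in(0,1)$ and $s\ge2$.*

(i) *If $P(|W|\le1)\ge c$, then $\|W\|_2\le C_{c,\varepsilon}A^{1/2+\varepsilon}$.*

(ii) *In all cases, $\|W\|_s\le C_{s,\varepsilon}A^\varepsilon\|W\|_2^{1-\varepsilon}$.*

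### 4.2. Portfolios

The next result is used for both the algorithm and the lower bounds.

**Proposition 4.** *Let $0<\varepsilon\le1/2$. There is $C=C(p,r,\varepsilon)$ such that the following statements hold in every market.*

(i) *If $\hat\rho\ge r$ and $\Phi(\beta X)\ge0$, then $|\beta|_\infty\le C\kappa^{1/2}$ and $\|\beta X\|_2\le Cn\kappa^{1/4+\varepsilon}$.*

(ii) *If $\hat\rho<r$, there is $\alpha$ with $\rho(\alpha)=r$ and $|\alpha|_\infty\le C\kappa^{1/2}$.*

## 5. Final remarks

The algorithm of Theorem 1(i) maximizes a sample average of truncated utility over an ellipsoid. For $\Phi$, it then rescales the answer as in Černý et al. (2012). Under randomized SETH, their two-stage procedure therefore attains the best possible power of $\kappa$ when its first stage is implemented in this way.

The difficulty is caused by truncation. For $\gamma=-1,-3,-5,\dots$, the untruncated objective $E((1-\alpha X)^p)$ is a convex polynomial with $n^{O(p)}$ explicit coefficients, and the ellipsoid method minimizes it in polynomial time.

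The lower bounds are conditional worst-case statements. The hard markets have exponentially large $\kappa$, and part (i) shows that markets with polynomially bounded $\kappa$ and bounded value are tractable. The construction also needs large short positions. It says nothing about $\gamma>0$, where a short position in a market (1.1) gives expected utility $-\infty$.

## Appendix A. Results from the literature

**Theorem 5** (Föllmer, 1985; Lehec, 2013, Proposition 1 and Theorem 2). *Let a Borel set $\mathcal A$ have standard Gaussian measure $e^{-h}>0$. There are random vectors $G,V$ such that $G$ is standard normal, $G+V\in\mathcal A$ almost surely, and $E|V|^2\le2h$. Moreover, for $t\ge0$ the laws of $G+tV$ and $G$ are within $t\sqrt{h/2}$ in total variation.*

To obtain this form, apply Lehec's Theorem 2 to Wiener measure conditioned on lying in $\mathcal A$ at time 1. Then apply his Proposition 1 to $t$ times the resulting drift, which bounds the relative entropy by $t^2h$. Evaluate at time 1 and use Pinsker's inequality.

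An *$\eta$-membership oracle* for a convex set $K$ takes a point $y$. With probability at least $1-\eta$, it correctly asserts either that $\operatorname{dist}(y,K)\le\eta$ or that the $\eta$-ball around $y$ is not contained in $K$.

**Theorem 6** (Lee et al., 2018, Theorems 14 and 15 of the arXiv version). *Let a convex set $K\subset\mathbb R^d$ lie between the centered balls of radii $1/R$ and $R$. The maximum over $K$ of a linear form of norm one can be found to within $\sigma$, with probability at least $1-\sigma$, using an $\eta$-membership oracle with $\eta=(\sigma/(dR))^{O(1)}$. The expected number of operations and oracle calls is polynomial in $d$ and $\log(R/\sigma)$.*

We also use two classical inequalities.

- *Remez* (see Nazarov et al., 2003). If $g$ is a polynomial of degree at most $d$ and $I'$ is a measurable subset of an interval $I$, then $\sup_I|g|\le(4|I|/|I'|)^d\sup_{I'}|g|$.
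- *Hypercontractivity* (Nelson, 1973). If $W=\sum_dW_d$ is the Hermite expansion of a function of a standard normal vector, then $\|W\|_s^2\le\sum_d(s-1)^d\|W_d\|_2^2$ for $s\ge2$.

## Appendix B. Proofs and related analysis

Constants $C$ may change from line to line. They never depend on the market or on $m$.

**Lemma 7.** *For $W\in L^p$,*

$$F(W)\le\Phi(W)=\frac ap\max_{s\in\mathbb R}\Big\{ps-a-E\big(((s-W/a)^+)^p\big)\Big\}. \tag{B.1}$$

*In every market $\hat\rho$ is attained, $0<\hat\rho\le1$, and (2.2) holds.*

**Proof.** The argument is that of Ben-Tal and Teboulle (2007) and Černý et al. (2012). Fenchel's inequality gives $\eta+F(W-\eta)\le E(\zeta W+\varphi(\zeta))$ for every $\eta\in\mathbb R$ and every $\zeta$ admissible in (2.1). Equality holds for $\zeta=f'(W-\eta)$, with $\eta$ chosen by continuity so that $E\zeta=1$. Substituting $s=1+\eta/a$ gives the formula in (B.1), and $s=1$ gives the inequality.

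The support of $X$ contains a neighborhood of the origin, so $P(\alpha X<0)>0$ for $\alpha\ne0$. Thus $\rho$ is positive and coercive. The expression in braces is negative for $s\le0$. For $s>0$, its maximum over portfolios is $ps-a-s^p\hat\rho^{\,p}$, which is largest at $s=\hat\rho^{\,-q}$. Together with $F(a\alpha X)=\frac ap(1-\rho(\alpha)^p)$, this proves (2.2). □

**Proof of Lemma 3.** (i) Regard $W$ as a function on Euclidean space. Since $\|W\|_4\le e^2A$, we may assume that $\lambda=\ln A$ is large. It suffices to show that $\mathcal A=\{|W|>A^{1/2+\varepsilon}\}$ has measure less than $A^{-2}$, because then

$$\|W\|_2\le A^{1/2+\varepsilon}+\|W\|_4A^{-1/2}\le A^{1/2+\varepsilon}+e^2A^{1/2}.$$

Suppose not, and take $G,V$ from Theorem 5, with $h\le2\lambda$. Put $V'=V/\sqrt\lambda$ and $g(y)=W(G+yV')$. Then $E|V'|^2\le4$, and $|g(\sqrt\lambda)|>A^{1/2+\varepsilon}$ almost surely.

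For $0\le y\le c/2$, the total variation bound gives $P(|g(y)|\le1)\ge c/2$. By Fubini's theorem, with probability at least $c/4$ the set $I'=\{y\in[0,c/2]:|g(y)|\le1\}$ has measure at least $c^2/8$. By Markov's inequality, with probability greater than $1-c/4$ we have $|V'|\le C$ and $\sum_i|c_i|e^{v_i\cdot G}\le CA$. Fix an outcome with all these properties.

Let $d$ be the least integer with $d!\ge A$, so that $d\sim\lambda/\ln\lambda$. Let $g_d$ be the Taylor polynomial of $g$ at zero of degree $d-1$. For $y\ge0$ we have $|g^{(d)}(y)|\le AC^{d+1}e^{Cy}$, and hence

$$|g(y)-g_d(y)|\le(Cy)^de^{Cy}.$$

In particular, $|g_d|\le C^d$ on $I'$. The Remez inequality on $[0,\sqrt\lambda]$ gives $|g_d(\sqrt\lambda)|\le(C\sqrt\lambda)^d$. Therefore

$$|g(\sqrt\lambda)|\le(C\sqrt\lambda)^de^{C\sqrt\lambda}=A^{1/2+o(1)}\qquad(A\to\infty),$$

a contradiction.

(ii) The Hermite component of degree $d$ of $e^{v\cdot G}$ has norm $e^{|v|^2/2}|v|^d/\sqrt{d!}$. Thus $\|W_d\|_2^2\le eA^2/d!$. Hypercontractivity and Hölder's inequality give

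$$\|W\|_s^2\le\Big(\sum_d\|W_d\|_2^2\Big)^{1-\varepsilon}\Big(\sum_d(s-1)^{d/\varepsilon}\|W_d\|_2^2\Big)^{\varepsilon}\le C\|W\|_2^{2-2\varepsilon}A^{2\varepsilon}.\qquad\square$$

**Proof of Proposition 4.** In case (i) put $\alpha=\beta$. In case (ii) let $\alpha$ be the first point at which $\rho=r$ on the segment from zero to a minimizer of $\rho$. We claim that in both cases $W=\alpha X$ satisfies

$$\|W^-\|_p\le C,\qquad \rho(t\alpha)\ge r\quad(0\le t\le1). \tag{B.2}$$

The second property is clear. In case (ii) the first follows from $\|W^-\|_p\le\rho(\alpha)$. In case (i), (B.1) provides $s$ with $E(((s-W/a)^+)^p)\le ps-a$. Then $s>0$, and the left side is at least $s^pr^p$, so $s\le C$. The left side is also at least $\|W^-/a\|_p^p$. This proves (B.2).

Choose a constant $t\in(0,1]$ with $t\|W^-\|_p\le r/2$. Since $(1-tW)^+\le1_{\{W<1/t\}}+tW^-$, we get $P(W<1/t)\ge(r/2)^p$. Markov's inequality for $W^-$ now gives constants $K\ge1$ and $c>0$ with $P(|W|\le K)\ge c$.

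In distribution, $Z=Z'+\kappa^{-1/2}\xi$, where $\xi$ is standard normal and $Z'\sim N(\mu,\Sigma-\kappa^{-1}I)$ is independent of $\xi$. The density of $\exp(\kappa^{-1/2}\xi_i)$ is at most $\kappa^{1/2}$. If $\alpha_i\ne0$, conditioning on everything except $\xi_i$ yields

$$c\le 2K\kappa^{1/2}E(e^{-Z_i'})/|\alpha_i|\le2Ke^{3/2}\kappa^{1/2}/|\alpha_i|.$$

Hence $|\alpha|_\infty\le C\kappa^{1/2}$. Finally, apply Lemma 3(i) to $W/K$ with $A=Cn\kappa^{1/2}$. □

**Proof of Theorem 1(i).** We may assume $\varepsilon\le1/4$. Let $\Xi=E(XX^\top)$. By the Schur product theorem, $(e^{\Sigma_{ij}}-1)_{ij}\succeq\Sigma$. Thus (1.2) gives $\Xi\succeq e^{-2}\kappa^{-1}I$. Each coordinate of $\tilde X=\Xi^{-1/2}X$ is therefore an exponential sum with $L^2$ norm one and $A\le C\sqrt{n\kappa}$. By Lemma 3(ii), the Euclidean norm $|\tilde X|$ has $L^s$ norm at most $C_sn\kappa^\varepsilon$ for each $s\ge2$.

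If $\hat\alpha$ minimizes $\rho$, then $\Phi(a\hat\alpha X)\ge\hat F\ge0$. Proposition 4(i) gives $\|\hat\alpha X\|_2\le M:=Cn\kappa^{1/4+\varepsilon}$. Compute a rational ellipsoid $\mathcal K$ with

$$\{\alpha:\|\alpha X\|_2\le M\}\subseteq\mathcal K\subseteq\{\alpha:\|\alpha X\|_2\le2M\}.$$

On $\mathcal K$ we have $(1-\alpha X)^+\le\Lambda:=1+2M|\tilde X|$. For a constant $C_0\ge2$ to be chosen, put $\Theta=C_0n\kappa$ and $M_1=n^2\kappa^{1/4+2\varepsilon}\Theta^\varepsilon\le\Theta^3$. Then

$$\|\Lambda/M_1\|_s\le C_s\Theta^{-\varepsilon}. \tag{B.3}$$

Fix a small constant $\sigma>0$ and let $\ell_\alpha=((1-\alpha X)^+)^p1_{\{\Lambda\le M_1\}}$. This variable lies in $[0,M_1^p]$. As a function of $\alpha\in\mathcal K$, it is Lipschitz with constant $pM_1^p$ for the norm $\|\alpha X\|_2/(2M)$. A net of at most $(3pM_1^p/\sigma)^n$ points therefore approximates all the $\ell_\alpha$ uniformly to within $\sigma$.

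By Bernstein's inequality, an average of $N$ independent copies of $\ell_\alpha$ differs from $E\ell_\alpha$ by more than $\sigma(1+E\ell_\alpha)$ with probability at most $2\exp(-N\sigma^2/(3M_1^p))$. Take $N=\lceil C_\sigma nM_1^p\ln\Theta\rceil$. With probability at least $0.9$, the difference is then at most $4\sigma(1+E\ell_\alpha)$ for all $\alpha\in\mathcal K$.

Use (B.3) with $s=(3p+3)/\varepsilon$, and choose $C_0$ large. Markov's inequality gives $NP(\Lambda>M_1)\le0.1$ and $E(\Lambda^p1_{\{\Lambda>M_1\}})\le\sigma$. Hence, with probability at least $0.8$, independent samples $X^{(1)},\dots,X^{(N)}$ satisfy

$$\Big|\frac1N\sum_{i=1}^N\big((1-\alpha X^{(i)})^+\big)^p-\rho(\alpha)^p\Big|\le5\sigma\big(1+\rho(\alpha)^p\big)\qquad\text{for all }\alpha\in\mathcal K.$$

The sample average is convex. The ellipsoid method (Grötschel et al., 1988) minimizes it over $\mathcal K$ to within $\sigma$ in time $N\operatorname{poly}(L)$. Polynomially many digits suffice throughout, because $\mathcal K$ has radius at most $2^{\operatorname{poly}(L)}$. We obtain a portfolio $\alpha$ and a sample value $v$ such that $\rho(\alpha)^p$ and $v$ are both within $C\sigma$ of $\hat\rho^{\,p}$.

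For $U=F$, output $a\alpha$. For $U=\Phi$, output $av^{-1/a}\alpha$ and use (B.1) with $s=v^{-1/a}$. Since $\hat\rho\ge r$, the output is $C\sigma$-optimal, and hence $\tau$-optimal when $\sigma$ is small. The running time is $\kappa^{p/4+3p\varepsilon}\operatorname{poly}(L)$, and $\varepsilon$ was arbitrary. □

We turn to the markets of Section 3. Put $F_r=\frac ap(1-r^p)>0$, so that $F(a\alpha X)=F_r$ whenever $\rho(\alpha)=r$. Set

$$\Delta=\min\{\omega,F_r/2\},\qquad J=1+(\tau+2\Delta)/\omega.$$

**Lemma 8.** *For a suitable $T$ and all large $m$, every portfolio in every market on the grid satisfies*

$$\Phi(\beta X^\nu)\le E_0(\beta X^\nu)+\Delta. \tag{B.4}$$

*If $u\in\mathcal M$, then also, for $0\le y\le J$,*

$$\Phi(\beta X^\nu)\le(1-y)E_0(\beta X^\nu)+\Delta+Cn\nu_0^3|\beta|_\infty. \tag{B.5}$$

**Proof.** For a probability vector $(\lambda_x)$, let $Q_y=(1-y\delta)P_0+y\delta\sum_x\lambda_xP_x$. Use $\varphi(z)\le1+az^q$ outside $\Omega_0$, together with $q-1=q/p$ and $\sum_x\lambda_x^q\le1$. This gives

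$$E\varphi\Big(\frac{dQ_y}{dP}\Big)\le\varphi\Big(\frac{1-y\delta}{P(\Omega_0)}\Big)+1-P(\Omega_0)+a\max_x\big(J\delta P(\Omega_x)^{-1/p}\big)^q.$$

The last term tends to zero by (3.1) and (3.2). Since $\varphi(1)=0$, we can fix $T$ so that the sum is at most $\Delta$ for large $m$. By (2.1), $\Phi(W)\le E_{Q_y}W+\Delta$ for all $W\in L^p$. The case $y=0$ is (B.4).

If $u\in\mathcal M$, choose $(\lambda_x)$ with $u_S=\sum_x\lambda_xx_S$ for all $S\in\mathcal S$. The function $x\mapsto E_xR_j$ is a multilinear polynomial of degree at most $w$, so $\tilde E_uR_j=\sum_x\lambda_xE_xR_j$. Hence $E_{Q_1}X_j^\nu=\pi_j/\tilde\pi_j-1=O(\nu_0^3)$. Now (B.5) follows from $Q_y=yQ_1+(1-y)P_0$. □

**Lemma 9.** *If $\operatorname{dist}(u,\mathcal M)\ge2^{-m^{1/3}}$, then $\hat\rho=o(1)$ in the market with $\nu=\nu_0$.*

**Proof.** Let $d=\operatorname{dist}(u,\mathcal M)$. By separation, there is a unit vector $(e_S)$ such that

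$$g(x)=d^{-1}\sum_Se_S(x_S-u_S)-1$$

is non-negative on $\{-1,1\}^m$. Being multilinear, $g$ is non-negative on $[-1,1]^m$. The sum $\Gamma$ of the absolute values of its coefficients is at most $m^{O(1)}2^{m^{1/3}}$, and

$$2^{-m}\sum_x\Big(1+\sum_Su_Sx_S\Big)g(x)=-1. \tag{B.6}$$

We approximate the sign function by the usual majority polynomial,

$$\chi(y)=\sum_{i=0}^D\binom Di\Big(\frac12+\frac y{8b}\Big)^i\Big(\frac12-\frac y{8b}\Big)^{D-i}\operatorname{sgn}(2i-D).$$

The binomial theorem gives $|\chi(y)|\le\max\{1,|y|/(4b)\}^D$. For $1/(2b)\le|y|\le2b$, Hoeffding's inequality gives $|\chi(y)-\operatorname{sgn}y|\le2e^{-D/(128b^4)}$. Put $Y_i=m(e^{G_i/m}-1)$ for $0\le i\le m$, and

$$H=g\big(\chi(Y_1),\dots,\chi(Y_m)\big)+\Gamma\sum_{i=1}^m\Big(\frac{Y_i}{4b}\Big)^{2wD}.$$

Then $H\ge0$ everywhere. Indeed, if $\max_{i\ge1}|Y_i|\le4b$, both terms are non-negative. Otherwise the first has absolute value at most $\Gamma\max_{i\ge1}(|Y_i|/(4b))^{wD}$, which the second dominates.

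On $\Omega_x$ we have $1/(2b)\le x_iY_i\le2b$ for large $m$. Hence, on that event,

$$|H-g(x)|\le\Gamma\big(2we^{-D/(128b^4)}+m4^{-wD}\big)\le e^{-\sqrt m/C}.$$

The weights in $\tilde E_u$ have total absolute value at most $1+|\mathcal S|$. Thus (B.6) gives $\tilde E_uH\le-1/2$.

The payoff $\Psi=Y_0^{2k}H\ge0$ expands as $\sum_jc_jR_j$ over the assets of Section 3. The sum of the absolute coefficients of an exponential sum is submultiplicative. It equals $2m$ for each $Y_i$, and for $H$ it is at most $\Gamma(m+1)(1+2m)^{2wD}=2^{o(m)}$. Consequently

$$E_0H\le2^{o(m)},\qquad \sum_j|c_j|\le(2m)^{2k}2^{o(m)}=2^{2(1+3\theta)m/p+o(m)}. \tag{B.7}$$

On $\Omega_0$ we have $|Y_0|\le2T$. Under each $P_x$, the variable $Y_0$ is at least $\sqrt k$, is independent of $H$, and has a law that does not depend on $x$. The cost $\pi(\Psi)=\sum_jc_j\pi_j$ therefore satisfies

$$\pi(\Psi)\le(2T)^{2k}E_0H-\tfrac12\delta k^k\le2^{o(m)}-2^{\theta m/p-o(m)}\le-1.$$

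Here we used $k\log_2k=(1+3\theta)m/p-o(m)$.

Take $\alpha_j=c_j\pi_j$. By (3.1), (3.5) and (B.7),

$$\|\alpha X^{\nu_0}-(\Psi-\pi(\Psi))\|_p\le C\nu_0\sum_j|c_j|=o(1).$$

Since $\Psi-\pi(\Psi)\ge1$, it follows that $\rho(\alpha)=o(1)$. □

**Proof of Proposition 2.** (i) Suppose that $\hat\rho<r$ in some market on the grid. Proposition 4(ii) gives $\alpha$ with $\rho(\alpha)=r$ and $|\alpha|_\infty\le C/\nu_0$. By (B.5) with $y=1$,

$$F_r\le\Phi(a\alpha X^\nu)\le\Delta+o(1),$$

contrary to $\Delta\le F_r/2$. Hence $\hat U\le B$.

A $\tau$-optimal $\beta$ has $\Phi(\beta X^\nu)\ge U(\beta X^\nu)\ge-\tau$. If $|\beta|_\infty\le\nu_0^{-2}$, then (B.5) with $y=J$ gives $(J-1)E_0(\beta X^\nu)\le\tau+2\Delta$ for large $m$. This is the required bound.

(ii) First we show that $\hat\rho\ge r$ at the last grid point, where $\kappa\le m^2$. Otherwise Proposition 4(ii) gives $\alpha$ with $\rho(\alpha)=r$ and $|\alpha|_\infty\le Cm$. By (3.4), $E_0X_j^\nu=O(2^{-m/p})$. Then (B.4) yields $F_r\le\Delta+o(1)$, which is again impossible.

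Let $l$ be the first index at which $\hat\rho\ge r$. By Lemma 9, $l\ge1$. In market $l-1$, Proposition 4(ii) provides $\alpha$ with $\rho(\alpha)=r$ and $|\alpha|_\infty\le C/\nu_{l-1}$. Since $\|X_j^\nu-X_j^{\nu'}\|_p\le C|\nu-\nu'|$,

$$\|\alpha X^{\nu_l}-\alpha X^{\nu_{l-1}}\|_p\le Cn\,\frac{\nu_l-\nu_{l-1}}{\nu_{l-1}}=\frac Cm.$$

In market $l$ we thus have $r\le\hat\rho\le r+C/m$, and so $B-\omega\le\hat U\le B$ for large $m$. Every $\tau$-optimal $\beta$ in this market has

$$\Phi(\beta X^{\nu_l})\ge B-\omega-\tau=3\omega>0.$$

Proposition 4(i) gives $|\beta|_\infty\le C/\nu_0\le\nu_0^{-2}$, and (B.4) gives $E_0(\beta X^{\nu_l})\ge3\omega-\Delta\ge2\omega$. □

**Proof of Theorem 1(ii) and (iii).** Suppose an algorithm solves the portfolio problem in time $\kappa^t\operatorname{poly}(L)$, where $t\ge0$. We build a membership oracle for $\mathcal M$.

If $|u|_\infty>1$, answer that $u\notin\mathcal M$. Otherwise run the algorithm $Cm$ times on each market of the grid, stopping each run at the time bound for $\kappa=\nu_0^{-2}$. Call a run *positive* if it returns $\beta$ with $|\beta|_\infty\le\nu_0^{-2}$ and if $E_0(\beta X^\nu)$, computed to within $\omega/4$, exceeds $3\omega/2$. This test uses only polynomially many digits of $\beta$. Answer that $u\notin\mathcal M$ if, in some market, most runs are positive. Otherwise answer that $\operatorname{dist}(u,\mathcal M)\le2^{-m^{1/3}}$.

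By Proposition 2 and Hoeffding's inequality, the answer is true with probability at least $1-2^{-m}$. If neither case of the proposition applies, both answers are true. Each call takes time

$$m^{O(1)}\nu_0^{-2t}=m^{O(1)}\,2^{(1+4\theta)(4t/p)m}. \tag{B.8}$$

The probability vectors $2^{-m}(1\pm x_S)$ show that $\mathcal M$ contains the coordinate vectors and their negatives. Hence $\mathcal M$ lies between the centered balls of radii $|\mathcal S|^{-1/2}$ and $|\mathcal S|^{1/2}$.

Now take a formula of width $w$, with repeated clauses removed. The number of clauses satisfied by $x$ is an affine function of $(x_S)$ with coefficients of size $m^{O(1)}$. Its maximum over $\mathcal M$ is attained at a vertex. Theorem 6 finds this maximum to within $1/4$ using $m^{O(1)}$ oracle calls of precision $m^{-O(1)}$, which our oracle supplies for large $m$. Satisfiability is thus decided with bounded error in time of the form (B.8).

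Taking $t=0$ and $w=3$ proves (ii). For (iii), decrease $\varepsilon$ if necessary so that it is rational and less than $p/4$. Take $t=p/4-\varepsilon$ and $\theta=\varepsilon/p$. Then (B.8) becomes $m^{O(1)}2^{(1-16\theta^2)m}$. Since $\theta$ does not depend on $w$, randomized SETH fails.

The last assertion of the theorem holds because the markets (3.5) have log-means and log-variances tending to zero. □
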